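# Spurious Effect Modifiers: Posterior Limits of Importance Measures for Multivariate Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking covariates by how strongly they modify the effect of an exposure mixture is a central goal in environmental health. A recent Bayesian approach does this through the posterior of a variable importance measure, and declares two covariates different when a credible interval for the difference excludes zero. We ask how this posterior ranks covariates that do not modify the effect at all. For Gaussian process priors, which include the many-tree limits of tree ensembles, the answer depends on the prior for the scale of the interactions. With a fixed scale and a Matérn kernel, the posterior concentrates on an explicit ranking by dependence with the exposures, and the type I error tends to one whenever that ranking is strict. For scale priors that are regularly varying at zero with index $a$, we prove a zero–one law. The worst-case limiting type I error is one if $a>0$, which includes the default half-Cauchy prior, and zero if $a=0$. A prior with $a=0$ still detects a true modifier of size $n^{-1/2}(\log n)^\beta$ for every $\beta>0$.

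## 1. Introduction

Studies of air pollution often seek the characteristics that make a community more susceptible to a mixture of pollutants. Candidates such as income and race are also associated with the amount of pollution that a community receives. Being more susceptible and being more exposed call for different policies, so a ranking of effect modifiers should not confuse the two. In this paper, we determine when a Bayesian ranking does so and how to prevent it.

Treatment effect variable importance measures were introduced for binary treatments by Hines et al. (2022). Shin et al. (2024) extended them to multivariate continuous exposures under the name MTE-VIM. They give each covariate its own tree ensemble for its interaction with the exposures, and compare two covariates through a credible interval for the difference in importance. This test was conservative in their simulations, and they support the model with posterior contraction rates. Contraction, however, only makes the contributions of two irrelevant covariates small. The test depends on the sign of their difference.

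Zero importance is known to be difficult for frequentist inference because the influence function vanishes there (Williamson et al., 2023; Morzywołek et al., 2025). Several other known phenomena are related to ours. Random forest importances favor certain irrelevant predictors (Strobl et al., 2007), regularization can bias an average effect under confounding (Hahn et al., 2018), and posteriors of squared norms can be badly calibrated (Stein, 1959; Freedman, 1999). The closest technical work concerns equivalent kernels. Silverman (1984) showed that spline smoothers have a local bandwidth that depends on the design density. Yang et al. (2017) derived pointwise limits of Gaussian process posteriors for a single regression function, under a uniform design and bounded eigenfunctions. We know of no result giving the limit of a posterior ranking of irrelevant covariates, or identifying the priors for which it is free of the design.

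We provide both. For a fixed scale we compute the limit exactly, allowing overlapping model components and any positive continuous design density. For shrinkage priors we derive the limiting posterior, and we show that among regularly varying scale priors the test is asymptotically valid for all designs if and only if the prior is slowly varying at zero. The failures we find require neither misspecification nor a violation of positivity.

## 2. Estimands of Interest

We observe outcomes $Y_i$, covariates $X_i\in[0,1]^p$ and exposures $W_i\in[0,1]^q$ for $i=1,\dots,n$. Write $Z_i=(X_i,W_i)$ and $d=1+q$. Following Shin et al. (2024), the regression function has the form
$$
\mu(x,w)=m(x,w)+\sum_{j=1}^p h_j(x_j,w),\qquad m(x,w)=f(x)+g(w). \tag{1}
$$
Fix a reference exposure $w_0\in(0,1)^q$. Under SUTVA, positivity and unconfoundedness, $\tau(x,w)=\mu(x,w)-\mu(x,w_0)$ is a conditional average treatment effect. Let $W'$ have the marginal law of $W$ and be independent of the covariates. The total heterogeneity, the part that requires covariate $j$, and the MTE-VIM are
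$$
\phi=\mathrm E\,\mathrm{Var}\{\tau(X,W')\mid W'\},\qquad 
\theta_j=\mathrm E\,\mathrm{Var}\{\tau(X,W')\mid X_{-j},W'\},\qquad \psi_j=\theta_j/\phi .
$$
We set $\psi_j=0$ when $\phi=0$. If $X_j'$ is a conditionally independent copy of $X_j$ given $X_{-j}$, then $\theta_j=Q_j(h_j)$, where
$$
Q_j(h)=\tfrac12\mathrm E\{h(X_j,W')-h(X_j,w_0)-h(X_j',W')+h(X_j',w_0)\}^2 . \tag{2}
$$
These quantities depend only on $\mu$, so recentering the components in (1) has no effect on them. We compute them with the true laws of $X$ and $W$, so that the only uncertainty concerns $\mu$.

Let $\Pi_n$ denote the posterior. The *credible interval test* at level $\alpha\in(0,1)$ rejects $\psi_j=\psi_l$ when $\Pi_n(\psi_j>\psi_l)$ or $\Pi_n(\psi_l>\psi_j)$ exceeds $1-\alpha/2$.

## 3. Priors and Data-Generating Processes

We assume the following about the prior (Condition P), with all components independent.

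- **(P1)** $m=f+g$ is a centered Gaussian process with continuous paths. Its reproducing kernel Hilbert space (RKHS) $\mathbb H_0$ contains a set of functions of $w$ that is dense in $C([0,1]^q)$.
- **(P2)** $h_j=\sigma_jH_j$, where the $H_j$ are copies of a centered Gaussian process $H$ with continuous paths and RKHS $\mathbb H$. For $w\ne w'$, the space $\{u(\cdot,w)-u(\cdot,w'):u\in\mathbb H\}$ is infinite dimensional.
- **(P3)** The scales $\sigma_j\ge0$ have a common distribution function $G$.

Tree ensembles with fixed hyperparameters become Gaussian as the number of trees grows (Linero, 2017; Petrillo, 2024). For the interaction prior of Shin et al. (2024), the limiting covariance is a squared exponential kernel in $x_j$ times a soft tree kernel in $w$. This satisfies (P2) when the tree kernel separates points. Matérn processes also satisfy (P2).

We assume the following about the data (Condition A).

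- **(A1)** The $Z_i$ are independent with a positive continuous density $\rho$ on $[0,1]^{p+q}$, which we call the *design*. The density of $(X_j,W)$ is $\rho_j$.
- **(A2)** $Y_i=\mu^*(Z_i)+\varepsilon_i$ with independent standard normal errors. The function $\mu^*$ has the form (1), with $h_1^*=\dots=h_k^*=0$ for some $k\ge2$.
- **(A3)** One of two settings holds. In the fixed setting **(F)**, $k=p$ and $m^*$ is a fixed element of $\mathbb H_0$. In the drawn setting **(D)**, $m^*$ and $h^*_{k+1},\dots,h^*_p$ are drawn from the prior.

The first $k$ covariates therefore have importance zero. Setting (D) allows true modifiers alongside them, and gives the analyst exactly the right prior for every function that is present. We write $P^*$ and $\mathrm E^*$ for the law of the data, which in (D) averages over the truth. A lower bound on the rejection probability in (D) is thus also a lower bound on the frequentist size. Conditions A and P are assumed throughout.

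## 4. Posterior Limits

### 4.1 A fixed scale

Suppose first that $\sigma_j=1$ and that $H$ is a Matérn process with covariance
$$
(2\pi)^{-d}\int_{\mathbb R^d} e^{i\omega\cdot(z-z')}(1+|\omega|^2)^{-r}\,d\omega,\qquad r>d/2 .
$$
Define
$$
\gamma=1-\frac d{2r},\qquad 
C_r=\frac{1+\gamma}{(2\pi)^d}\int\frac{d\omega}{1+|\omega|^{2r}},\qquad 
I_j=\mathrm E\{\rho_j(X_j,W')^{-\gamma}+\rho_j(X_j,w_0)^{-\gamma}\}.
$$
We say that a quantity *concentrates at* $c$ if, for each neighborhood of $c$, its posterior probability of lying there tends to one in $P^*$-probability. In Appendix A we prove the following.

**Theorem 1.** *Under this prior:*

1. *For $j\le k$, $n^\gamma\theta_j$ concentrates at $C_rI_j$. Hence, if $j,l\le k$ and $I_j\ne I_l$, the test rejects the true hypothesis $\psi_j=\psi_l$ with probability tending to one.*
2. *If $k=p$, then $\psi_j$ concentrates at $I_j/(I_1+\dots+I_p)$.*
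3. *In setting (F), add $n^{-\gamma/2}h^\dagger(x_1,w)$ to the truth, where $h^\dagger\in\mathbb H$. Then $n^\gamma\theta_1$ concentrates at $Q_1(h^\dagger)+C_rI_1$, and the other limits in part 1 are unchanged.*

The limit has a simple meaning when each covariate is uniform, as it is after quantile normalization. Let $\rho_W$ be the density of $W$ and $D_{1+\gamma}$ the Rényi divergence of order $1+\gamma$. Then
$$
I_j=\int\rho_W(w)^{-\gamma}\exp\{\gamma D_{1+\gamma}(P_{X_j}\,\|\,P_{X_j\mid W=w})\}\,(P_W+\delta_{w_0})(dw).
$$
This is smallest exactly when $X_j$ is independent of $W$. The posterior therefore becomes certain that an irrelevant covariate with any association with the exposures is more important than an irrelevant covariate with none. The outcome need not depend on either one. By part 3, an irrelevant covariate can also outrank a true modifier of size $n^{-\gamma/2}$, which is polynomially larger than $n^{-1/2}$.

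### 4.2 Shrinkage priors

One might expect a hyperprior that shrinks the interactions to remove this effect. We say that $G$ has *index* $a\in[0,\infty)$ if $G(t)>0$ for $t>0$ and
$$
G(st)/G(t)\to s^a\quad\text{as }t\downarrow0,\quad\text{for every }s>0 .
$$
A prior whose density has a finite positive limit at zero has index one. This includes the half-Cauchy default of Linero and Yang (2018), with or without the upper cap used by Shin et al. (2024). Priors of index zero are called slowly varying. Examples are priors with an atom at zero and the log-Cauchy prior, which Womack and Yang (2019) used for sparse means.

For $v\in L^2(\rho)$, let $v^\perp$ be its residual after projection on the closure of $\mathbb H_0$. We identify a tuple $u=(u_j)$ with the function $\sum_ju_j(x_j,w)$, and write $\psi(u)$ for its vector of importances. Let $\Delta$ be a measurable version of the centered Gaussian process on $L^2(\rho)$ whose covariance is the inner product, and put
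$$
L(u)=\exp\{\Delta(u^\perp)-\tfrac12\|u^\perp\|_\rho^2\}.
$$
Let $\Lambda$ be the infinite measure obtained by taking $u_j=s_jH_j$, where $s$ has density $\prod_j as_j^{a-1}$ on $(0,\infty)^p$. The remaining theorems are proved in Appendix B.

**Theorem 2.** *Suppose that (F) holds and that $G$ has index $a>0$. Then $0<\int L\,d\Lambda<\infty$ almost surely, and for every continuous $\varphi$ on $[0,1]^p$,*
$$
\int\varphi(\psi)\,d\Pi_n\ \longrightarrow\ \frac{\int\varphi\{\psi(u)\}L(u)\,d\Lambda(u)}{\int L(u)\,d\Lambda(u)}\quad\text{in distribution.}
$$

Shrinkage thus reduces the interactions to order $n^{-1/2}$, but their ratios still depend on the design. The likelihood penalizes only the part of an interaction that the main effects cannot imitate under the joint law of $(X,W)$. Importance is instead computed under the product of the marginal laws. Our main result shows exactly when this mismatch invalidates the test.

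**Theorem 3.** *Suppose that $G$ has index $a$. In either setting (F) or (D):*

1. *Let $a=0$ and take any design. If $G(0)>0$, then $\Pi_n(\psi_1=\dots=\psi_k=0)\to1$. If $G(0)=0$, each strict ordering of $\psi_1,\dots,\psi_k$ has posterior probability tending to $1/k!$. Both limits hold in probability.*
2. *Let $a>0$, $M\ge1$ and $\epsilon>0$. There is a design under which $X$ and $W$ are each uniform on their cubes, $(X_2,\dots,X_p)$ is independent of $(X_1,W)$, and*
$$
\liminf_{n\to\infty}\mathrm E^*\Pi_n\Big(\psi_1>M\max_{2\le j\le k}\psi_j\Big)\ge1-\epsilon .
$$

*Consequently, at every level $\alpha\in(0,1)$,*
$$
\sup_\rho\ \limsup_{n\to\infty}P^*(\text{the test rejects }\psi_1=\psi_2)=
\begin{cases}0,&a=0,\\ 1,&a>0.\end{cases}
$$

The design in part 2 does not change with $n$ and has a density bounded away from zero. Its covariates are mutually independent, so the failure is distinct from the familiar difficulty with correlated covariates. It comes from a strong V-shaped association between $X_1$ and one exposure.

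### 4.3 Power

A test whose type I error vanishes is useful only if it still finds true modifiers.

**Theorem 4.** *Let $G(t)=1/\log(e/t)$ for $0<t\le1$. Modify setting (D) by taking $h_1^*=t_nn^{-1/2}H_1^*$, where $H_1^*$ is an independent copy of $H$ and $(\log n)^\beta\le t_n\le\sqrt n$ for some $\beta>0$. Then $\Pi_n(\psi_1>\max_{2\le j\le k}\psi_j)\to1$ in probability.*

Some divergence of $t_n$ is necessary. For bounded $t_n$, the Kullback–Leibler divergence of this alternative from $P^*$ is bounded, so every test with vanishing type I error has vanishing power.

## 5. Discussion

We have shown that a posterior ranking of effect modifiers can report association with the exposures in place of effect modification, and can do so with near certainty. The remedy is to give each interaction scale a slowly varying prior. It changes one univariate hyperprior and requires no model for the multivariate propensity score.

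Our results do not show that the Medicare findings of Shin et al. (2024) are spurious. They also do not conflict with the conservative simulations in that paper, since part 2 of Theorem 3 concerns the worst design. They do suggest refitting with a slowly varying prior when the leading covariates also predict exposure.

There are several limitations. We treat Gaussian components, with the error variance and kernel parameters fixed. At fixed $n$ the likelihood is bounded and continuous in $\mu$, and $\{\theta_1>\theta_2\}$ is open. The high rejection probability in (F) at a given large $n$ therefore carries over to all priors sufficiently close in the weak topology on $C([0,1]^{p+q})$. Letting $n$ grow with a fixed number of trees is a different limit, which we do not cover. We also do not cover inverse gamma hyperpriors, which have no finite index.

Finally, part 1 of Theorem 3 is pointwise in the design, and it averages over the prior when true modifiers are present. We expect slow convergence for a logarithmic $G$, and its finite-sample calibration remains to be studied.

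## Appendix A. Proof of Theorem 1

We begin with a standard fact about integrals of processes (compare Cremers and Kadelka, 1986).

**Lemma A.1.** *Let $\xi_n(t)\ge0$ be measurable processes on a finite measure space, with $\sup_{n,t}\mathrm E\xi_n(t)<\infty$. Suppose that their finite-dimensional laws converge to those of $\xi$ at almost every tuple, and that $\mathrm E\xi_n(t)\to\mathrm E\xi(t)$ for almost every $t$. If $\xi$ is measurable, then $\int\xi_n\to\int\xi$ in distribution. If instead $\xi(t)$ and $\xi(t')$ are independent for almost every pair, then $\int\xi_n\to\int\mathrm E\xi$ in probability.*

*Proof.* For fixed $A$, the $l$-th moment of $\int(\xi_n\wedge A)$ tends to $\int\mathrm E\prod_{i\le l}\{\xi(t_i)\wedge A\}$ by bounded convergence. This proves both claims for the truncated processes. The truncation error has mean tending to $\int\mathrm E(\xi-A)_+$, which vanishes as $A\to\infty$. ∎

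For a function $h(x,w)$ on $[0,1]^d$, let
$$
\tilde h=h-\int h\,dx-\int h\,dw+\iint h\,dx\,dw .
$$
This map is an orthogonal projection in $L^2([0,1]^d)$. Replacing $h_j$ by $\tilde h_j$ changes neither $\theta_j$ nor $\phi$. Put $b=n^{-1/(2r)}$, so that $nb^d=b^{d-2r}=n^\gamma$, and let
$$
V(y)=(2\pi)^{-d}\int\frac{d\omega}{y+|\omega|^{2r}}=\frac{C_r}{1+\gamma}\,y^{-\gamma}.
$$
Let $v_n(j,z)$ be the posterior variance of $\tilde h_j(z)$. It depends only on $Z_1,\dots,Z_n$.

**Lemma A.2.** *We have $\sup_{n,z}n^\gamma\mathrm Ev_n(j,z)<\infty$. For interior $z$, $\limsup_n n^\gamma\mathrm Ev_n(j,z)\le V\{\rho_j(z)\}$.*

*Proof.* The quantity $\mathrm Ev_n(j,z)$ is the smallest mean squared error for estimating $\tilde h_j(z)$ when all of $\mu$ is drawn from the prior. It therefore suffices to exhibit one estimator, which may use $\rho$.

Call $K\in C_c^\infty(\mathbb R^d)$ admissible if $\int K=1$ and its moments of orders $1,\dots,\lceil r\rceil$ vanish. Let $K_b=b^{-d}K\{(\cdot-z)/b\}$. For interior $z$ and large $n$, its support lies in the cube. Define
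$$
\kappa(x,w)=\rho\{x_{-j}\mid (X_j,W)=z\}\,\tilde K_b(x_j,w).
$$
Integration against $\kappa$ in $w$ removes $f$, and integration in $x_j$ removes $g$ and every $h_l$ with $l\ne j$. Hence $\int\kappa\mu=\int K_b\tilde h_j$.

Use the first $n_1=\lfloor\sqrt n\rfloor$ observations to form a regression histogram $\hat\mu$ with cells of side $1/\lceil\log n\rceil$, set to zero on empty cells. Continuity of the prior covariance and positivity of $\rho$ give $\sup_{x,w}\mathrm E(\hat\mu-\mu)^2(x,w)\to0$. Given $\mu$ and $\hat\mu$, the estimator
$$
\int\kappa\hat\mu+\frac1{n-n_1}\sum_{i>n_1}\frac{\kappa(Z_i)}{\rho(Z_i)}\{Y_i-\hat\mu(Z_i)\}
$$
is unbiased for $\int\kappa\mu$. Thus
$$
\mathrm Ev_n(j,z)\le\frac{1+o(1)}n\int\frac{\kappa^2}\rho+\mathrm E\Big\{\int K_b\tilde h_j-\tilde h_j(z)\Big\}^2. \tag{A.1}
$$

Write $y=\rho_j(z)$. Since $\|K_b-\tilde K_b\|_2^2=O(b^{-q}+b^{-1})=o(b^{-d})$, continuity of $\rho$ gives $b^d\int\kappa^2/\rho\to\|K\|_2^2/y$.

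With $h_j$ in place of $\tilde h_j$, the second term in (A.1) is at most
$$
b^{2r-d}(2\pi)^{-d}\int|1-\hat K(\omega)|^2|\omega|^{-2r}\,d\omega .
$$
By Plancherel's identity, the processes $\int h_j\,dx$ and $\int h_j\,dw$ have spectral densities at most $(1+|\omega|^2)^{-r}$ in dimensions $q$ and $1$. The same calculation bounds their mean squared smoothing errors by $O(b^{2r-q})$ and $O(b^{2r-1})$, both of which are $o(b^{2r-d})$. Therefore
$$
\limsup_n n^\gamma\mathrm Ev_n(j,z)\le(2\pi)^{-d}\int\big\{|\hat K|^2/y+|1-\hat K|^2|\omega|^{-2r}\big\}\,d\omega .
$$

The integrand is minimized at $\hat K=y/(y+|\omega|^{2r})$, where the right side equals $V(y)$. Admissible kernels approach this value. To see this, modify the minimizer by smooth cutoffs to equal one near zero and to vanish near infinity. Its inverse transform is then a Schwartz function with the required moments. Such a function is a Schwartz limit of admissible kernels, because $C_c^\infty$ is dense and the moment constraints are finitely many and continuous.

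For the uniform bound, take an admissible $K$ supported in $[0,1/2]^d$. For every $z$, one of its coordinate reflections keeps the support of $K_b$ in the cube. Both terms of (A.1) are then $O(n^{-\gamma})$ uniformly in $z$. ∎

**Lemma A.3.** *Under the joint law of the data and one posterior draw, the variables $n^{\gamma/2}\tilde h_j(z)$, $j\le k$, have uniformly bounded second moments. At finitely many distinct pairs $(j,z)$ with $z$ interior, they converge in distribution, together with their second moments, to independent $N\{0,C_r\rho_j(z)^{-\gamma}\}$ variables.*

*Proof.* Regard $H$ as a process on $\mathbb R^d$, so that $\|u\|_{\mathbb H}^2=(2\pi)^{-d}\int|\hat u|^2(1+|\omega|^2)^r\,d\omega$. Let $\mathcal H=\mathbb H_0\oplus\mathbb H^p$, and let $\mathcal S:\mathcal H\to\mathbb R^n$ evaluate the sum of the components at the $Z_i$. Let $\ell\in\mathcal H$ represent the functional $\tilde h_j(z)$, and put $u_\ell=(I+\mathcal S^*\mathcal S)^{-1}\ell$. Gaussian conjugacy gives
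$$
v_n(j,z)=\langle\ell,u_\ell\rangle=\|u_\ell\|^2+\|\mathcal Su_\ell\|^2 .
$$
Expanding the square shows that, for every $u\in\mathcal H$,
$$
\|u-u_\ell\|^2+\|\mathcal S(u-u_\ell)\|^2=v_n(j,z)-2\langle\ell,u\rangle+\|u\|^2+\|\mathcal Su\|^2. \tag{A.2}
$$

The posterior mean is $\langle\mathcal Su_\ell,Y\rangle$, and $\mathcal S^*\mathcal Su_\ell=\ell-u_\ell$. A posterior draw can therefore be represented, jointly in $\ell$, as
$$
\tilde h_j(z)=\zeta(u_\ell)+\langle\mathcal Su_\ell,\varepsilon+\varepsilon'\rangle-B(u_\ell). \tag{A.3}
$$
Here $\zeta$ is an isonormal process on $\mathcal H$ and $\varepsilon'$ is a copy of $\varepsilon$, independent of each other and of the data. In (F), $B(u)=\langle u,\mu^*\rangle$. In (D), $B$ is the isonormal process generating the truth, applied to the blocks other than $1,\dots,k$. In both cases $B$ vanishes on block $j$ and $\mathrm EB(u)^2\le C\|u\|^2$. The second moment of (A.3) is thus at most $C\,\mathrm Ev_n(j,z)$, and Lemma A.2 gives the uniform bound.

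For $U\in C_c^\infty(\mathbb R^d)$, let $u$ equal $n^{-\gamma}U\{(\cdot-z)/b\}$ in block $j$ and zero elsewhere. Write $y=\rho_j(z)$ and $|U|_r^2=(2\pi)^{-d}\int|\hat U|^2|\omega|^{2r}\,d\omega$. Then
$$
n^\gamma\langle\ell,u\rangle\to U(0),\qquad n^\gamma\|u\|^2\to|U|_r^2,\qquad n^\gamma\|\mathcal Su\|^2\to y\|U\|_2^2 .
$$
The last limit holds in $L^2$, since $nb^d\to\infty$. By (A.2) and Lemma A.2, replacing $u_\ell$ by $u$ in (A.3) causes a mean squared error of at most
$$
Cn^{-\gamma}\{V(y)-2U(0)+|U|_r^2+y\|U\|_2^2+o(1)\}.
$$
The expression $V(y)-2U(0)+|U|_r^2+y\|U\|_2^2$ tends to zero as $U$ approaches, in $\mathbb H$, the function $U_*$ with $\hat U_*=(y+|\omega|^{2r})^{-1}$.

After the replacement, (A.3) is centered Gaussian given the $Z_i$. Its variance, multiplied by $n^\gamma$, tends to $|U|_r^2+2y\|U\|_2^2$. At $U_*$ this equals
$$
V(y)-yV'(y)=(1+\gamma)V(y)=C_ry^{-\gamma}.
$$

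It remains to check the covariances for elements $u,u'$ built from distinct pairs $(j,z)$ and $(j',z')$. If $j=j'$, their supports are eventually disjoint, so $\langle\mathcal Su,\mathcal Su'\rangle=0$. Also $n^\gamma\langle u,u'\rangle\to0$ by the Riemann–Lebesgue lemma. If $j\ne j'$, then $\langle u,u'\rangle=0$. Their supports intersect in volume $O(b^{d+1})$, so $n^\gamma\mathrm E|\langle\mathcal Su,\mathcal Su'\rangle|=O(b)$. Letting $n\to\infty$ and then $U\to U_*$ at each pair completes the proof. ∎

*Proof of Theorem 1.* By (2), $n^\gamma\theta_j$ is the integral of half the square of a signed sum of four values of $n^{\gamma/2}\tilde h_j$. The integration variable is $(X_j,X_j',W')$, which has a density. For almost every finite tuple of values of this variable, all the evaluation points are distinct and interior. Lemmas A.3 and A.1 give $n^\gamma\theta_j\to C_rI_j$ in joint probability, which is equivalent to posterior concentration. Since $\psi_j>\psi_l$ exactly when $\theta_j>\theta_l$, part 1 follows.

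For part 2, write $\phi=\frac12\mathrm E\{\tau(X,W')-\tau(X'',W')\}^2$, with $X''$ an independent copy of $X$. The same argument, now with $4p$ terms, gives $n^\gamma\phi\to C_r\sum_jI_j$.

For part 3, the added function contributes
$$
n^{-\gamma/2}\{1(j=1)\,\tilde h^\dagger(z)-\langle u_\ell,h^\dagger\rangle\}
$$
to (A.3), with $h^\dagger$ placed in block 1. The inner product tends to zero in mean square by Lemma A.2. The Gaussian limits for $j=1$ therefore acquire the mean $\tilde h^\dagger(z)$, which adds $Q_1(h^\dagger)$ to the limit of the integral. ∎

## Appendix B. Proofs of Theorems 2–4

The proofs of Theorems 3 and 4 adapt the prior mass and testing method of Ghosal et al. (2000) to the scale $n^{-1/2}$.

### B.1 Preliminary results

For $j\le k$, put $s_j=\sqrt n\sigma_j$ and $u_j=s_jH_j$, and let $|s|=\max_js_j$. Let $L_n(u)$ be the ratio of the likelihood at $u$ to that at zero, with all other components integrated out. Let $\nu_n$ and $\Lambda_n$ be the prior laws of $s$ and of $(s,H_1,\dots,H_k)$, each divided by $G(n^{-1/2})^k$. The posterior is proportional to $L_n\,d\Lambda_n$. If $G$ has index $a$, then
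$$
\nu_n\Big(\prod_j[0,s_j]\Big)\to\prod_js_j^a\quad(s_j>0),\qquad \nu_n(|s|\le S)\le C(1+S)^{k(a+1)}. \tag{B.1}
$$
The bound holds for all $S$ and all large $n$. It follows by iterating $G(2t)\le2^{a+1}G(t)$ for small $t$, and using $G\le1$ otherwise.

For a function $v$, write $\bar v=n^{-1/2}\{v(Z_i)\}_{i\le n}$. Let $\Gamma$ be the prior covariance matrix of the $m(Z_i)$, and put $R=(I+\Gamma)^{-1}$. Define the seminorm
$$
\|v\|_{(n)}^2=\inf_{m\in\mathbb H_0}\{\|v-m\|_\rho^2+\|m\|_{\mathbb H_0}^2/n\}.
$$
It is at most $\|v\|_\rho^2$ and decreases to $\|v^\perp\|_\rho^2$. The ridge regression identity $\bar v^TR\bar v=\min_m\{\|\bar v-\bar m\|^2+\|m\|_{\mathbb H_0}^2/n\}$ gives
$$
\mathrm E\,\bar v^TR\bar v\le\|v\|_{(n)}^2. \tag{B.2}
$$

**Lemma B.1.** *For $v\in L^2(\rho)$, $\|R\bar v-\overline{v^\perp}\|\to0$ in probability.*

*Proof.* If $v^\perp=0$, use $R^2\preceq R$ and (B.2). By linearity it remains to treat $v=v^\perp$. Let $\Gamma_z\in\mathbb H_0$ represent evaluation at $z$, and set
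$$
\xi_n=n^{-1/2}\sum_iv(Z_i)\Gamma_{Z_i},\qquad \hat{\mathcal C}=n^{-1}\sum_i\Gamma_{Z_i}\otimes\Gamma_{Z_i}.
$$
The vector $\xi_n$ has mean zero and bounded second moment. The operator $\hat{\mathcal C}$ converges in norm to its mean $\mathcal C$, which is injective because $\rho>0$. For fixed $t$ and $n\ge t$,
$$
\|(I-R)\bar v\|^2\le\bar v^T(I-R)\bar v=\langle\xi_n,(I+n\hat{\mathcal C})^{-1}\xi_n\rangle\le\langle\xi_n,(I+t\mathcal C)^{-1}\xi_n\rangle+o_P(1).
$$
The last inner product has mean $\mathrm E\{v(Z)^2\langle\Gamma_Z,(I+t\mathcal C)^{-1}\Gamma_Z\rangle\}$. This tends to zero as $t\to\infty$ by dominated convergence. ∎

Set $R'=R$ in (F) and $R'=I$ in (D). Let $P_u$ be the law obtained from $P^*$ by adding $R'\bar u$ to $Y$, and let $P_s$ be its average over $H_1,\dots,H_k$.

**Lemma B.2.** *There is a constant $C_0$, independent of $n$ and $\rho$, such that*
$$
L_n(u)\,dP^*\le C_0\,dP_u\qquad\text{and}\qquad \mathrm E^*|L_n(u)-1|\le C_0\|u\|_{(n)} .
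$$

*Proof.* Put $\delta^2=\bar u^TR\bar u$. In (D), $L_n(u)=dP_u/dP^*$. Given the $Z_i$ and the $h_j^*$, the two laws are Gaussian with covariance $R^{-1}$, and their $L^1$ distance is at most $\delta$. Averaging and applying (B.2) gives the claim.

In (F), $\log L_n(u)=\bar u^TRY-\delta^2/2$. Let $\mathbf m^*$ be the vector of the $m^*(Z_i)$. Completing the square gives $L_n(u)\,dP^*=e^{\beta_n}dP_u$, where
$$
\beta_n=\bar u^TR\,\mathbf m^*-\tfrac12\bar u^T(R-R^2)\bar u,\qquad 
|\bar u^TR\,\mathbf m^*|^2\le\|m^*\|_{\mathbb H_0}^2\,\bar u^T(R-R^2)\bar u. \tag{B.3}
$$
The inequality is Cauchy–Schwarz in $\mathbb H_0$, together with $R\Gamma R=R-R^2$. Thus $\beta_n\le\|m^*\|_{\mathbb H_0}^2/2$.

Given the $Z_i$, $\log L_n(u)$ is normal with mean $O(\delta+\delta^2)$ and variance at most $\delta^2$. The conditional mean of $|L_n(u)-1|$ is therefore $O(\delta)$ for $\delta\le1$. It is $O(1)$ for all $\delta$ by the bound on $\beta_n$. Now apply (B.2). ∎

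We next construct tests. Let $\mathcal J$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that have zero integral in $x$ and are odd under $w_1\mapsto1-w_1$. By (P2), $\mathcal J\mathbb H$ is infinite dimensional. For any $N$, choose a vector $e$ of $N$ linearly independent elements of $\mathcal J\mathbb H$.

The matrix $\Sigma=\mathrm{Cov}(\int eH)$ is nonsingular. Otherwise some nonzero $\mathcal Jv$ with $v\in\mathbb H$ would be $L^2$-orthogonal to $\mathbb H$, contradicting $\|\mathcal Jv\|_2^2=\int v\,\mathcal Jv$.

Functions of $x$ alone or of $w$ alone integrate to zero against $e$. Cauchy–Schwarz and the upper and lower bounds on $\rho$ therefore give the first inequality below. The last follows because $\int eH$ has a bounded density:
$$
\Big|\int eh\Big|^2\le CQ_j(h),\qquad Q_j(h)\le8\|h\|_\infty^2,\qquad \Pr\{Q_j(H)\le y^2\}\le Cy^N. \tag{B.4}
$$

Let $\chi_j$ be a bounded vector function such that
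$$
\int\chi_j\,\mu\,\rho=\int eh_j\quad\text{for every continuous }\mu\text{ of the form (1)}. \tag{B.5}
$$
The choice $\chi_j=e(x_j,w)/\rho(x,w)$ always works. Put $T_j=n^{-1/2}\sum_i\chi_j(Z_i)Y_i$.

**Lemma B.3.** *For $j\le k$ and $\eta>0$, there are events $\mathcal E_j$ determined by the data such that*
$$
\limsup_nP^*(\mathcal E_j^c)\le\eta,\qquad P_s(\mathcal E_j)\le C(1+s_j)^{-N}.
$$
*The constant $C$ is independent of $n$ and $s$, and depends on the design only through a bound on $\|\chi_j\|_\infty$.*

*Proof.* Let $\hat\Sigma_j$ be the covariance of $\bar\chi_j^TR'\bar H_j$ given the $Z_i$. By (B.5), $\chi_j^\perp=\chi_j$. Lemma B.1 allows us to replace $R'$ by $I$ with error $o_P(1)$, and the law of large numbers then gives $\hat\Sigma_j\to\Sigma$ in probability. Take
$$
\mathcal E_j=\{|T_j|\le A,\ \hat\Sigma_j\succeq\Sigma/2\}.
$$
Given $\mu^*$, $T_j$ has mean zero and second moment at most $\|\chi_j\|_\infty^2(1+\|\mu^*\|_\infty^2)$. A large $A$ thus gives the first claim.

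Under $P_s$, given everything except $H_j$, the vector $T_j$ is Gaussian with covariance $s_j^2\hat\Sigma_j$. Its density is at most $Cs_j^{-N}$ when $\hat\Sigma_j\succeq\Sigma/2$, which gives the second claim. ∎

Take $N\ge k(a+1)+1$. Lemmas B.2 and B.3, with (B.1) summed over dyadic shells, give
$$
\mathrm E^*\Big[1_{\mathcal E_1\cap\dots\cap\mathcal E_k}\int_{|s|>S}L_n\,d\Lambda_n\Big]\le C/S,\qquad S\ge1. \tag{B.6}
$$

### B.2 Proof of Theorem 2

Fix a continuous $u$. By Lemma B.1 and the law of large numbers, both $\bar u^TR\bar u$ and $\bar u^TR^2\bar u$ tend to $\|u^\perp\|_\rho^2$. Hence (B.3) gives $\bar u^TR\,\mathbf m^*\to0$ and $\beta_n\to0$ in probability, and
$$
\log L_n(u)=n^{-1/2}\sum_iu^\perp(Z_i)\varepsilon_i-\tfrac12\|u^\perp\|_\rho^2+o_P(1).
$$
The finite-dimensional laws of $L_n$ therefore converge to those of $L$. Since $\beta_n$ is bounded above, $\mathrm E^*L_n(u)\to1=\mathrm EL(u)$. These statements also hold along sequences $u_n\to u$ in the uniform norm.

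Let $\nu$ have density $\prod_jas_j^{a-1}$, and fix $S$. By (B.1) and coordinatewise quantile coupling, the restriction of $\nu_n$ to $\{|s|\le S\}$ is a constant $1+o(1)$ times the image of the restriction of $\nu$ under maps converging to the identity. By (B.4), $\phi(u)\ge Q_1(u_1)>0$ for $\Lambda$-almost every $u$, and $\psi$ is continuous at such points. Lemma A.1 now gives, for continuous $\varphi\ge0$,
$$
\int_{|s|\le S}\varphi(\psi)L_n\,d\Lambda_n\to\int_{|s|\le S}\varphi(\psi)L\,d\Lambda\quad\text{in distribution.}
$$
Applying this to nonnegative combinations of $\varphi$ and $1$ gives joint convergence, by Laplace transforms.

By (B.6) and the arbitrary choice of $\eta$, the omitted integrals vanish in probability as $n\to\infty$ and then $S\to\infty$. The full integrals are therefore tight, so $\int L\,d\Lambda$ is finite almost surely, and the joint convergence extends to the full integrals. The limiting denominator is positive because $L>0$. Taking the ratio proves the theorem for $\varphi\ge0$, and adding a constant covers general $\varphi$. ∎

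### B.3 Proof of Theorem 3

*Part 1.* Split $\int|L_n-1\{|s|\le1\}|\,d\Lambda_n$ at $|s|=\delta<1$ and $|s|=S>1$. By Lemma B.2, the inner part has mean at most $C\delta$. The middle part has mean at most $(C_0+1)\nu_n(\delta<|s|\le S)$, which tends to zero by (B.1) because $a=0$. The outer part is controlled by (B.6). The whole integral therefore tends to zero in probability.

Since $\Lambda_n(|s|\le1)=1$, the posterior of $(s,H_1,\dots,H_k)$ approaches, in total variation, the prior conditioned on $\max_{j\le k}\sigma_j\le n^{-1/2}$. If $G(0)>0$, this conditional prior gives probability tending to one to $\sigma_1=\dots=\sigma_k=0$.

If $G(0)=0$, then for $j\ne l$ and fixed $A>1$ the conditional prior satisfies
$$
\Pr(\sigma_j/A<\sigma_l\le A\sigma_j)\le\sup_{0<\sigma\le n^{-1/2}}\frac{G(A\sigma)-G(\sigma/A)}{G(\sigma)}\to0 .
$$
The variables $Q_j(H_j)$ are positive and finite by (B.4), and their laws do not depend on $n$. The $\theta_j=\sigma_j^2Q_j(H_j)$ are thus strictly ordered in the same way as the $\sigma_j$, with probability tending to one. The $\sigma_j$ are exchangeable, which proves the claim.

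*Part 2.* Let $\kappa_t(x,y)$ be the transition density at time $t$ of reflected Brownian motion on $[0,1]$. It is positive and continuous, and it integrates to one in each argument. Take
$$
\rho^{(t)}(x,w)=\kappa_t(x_1,|2w_1-1|).
$$
This design has the stated marginal and independence properties. In particular, the $Q_j$ do not depend on $t$. The density is even under $w_1\mapsto1-w_1$ and does not involve $x_2,\dots,x_p$. Hence (B.5) holds for $j\ge2$ with $\chi_j=e(x_j,w)$, and the constants in Lemma B.3 for these $j$ do not depend on $t$.

The first interaction, in contrast, is nearly absorbed by $g$. By (P1) and continuity of the covariance of $H$,
$$
\epsilon(t):=\mathrm E\|H_1^\perp\|_{\rho^{(t)}}\le\big[\mathrm E\{H_1(X_1,W)-H_1(|2W_1-1|,W)\}^2\big]^{1/2}\to0\quad\text{as }t\downarrow0 .
$$

Let $\mathcal B=\{Q_1(u_1)\le M\max_{2\le j\le k}Q_j(u_j)\}$, $\mathcal E=\bigcap_{j=2}^k\mathcal E_j$ and $s_+=\max_{2\le j\le k}s_j$. We first bound the numerator of $\Pi_n(\mathcal B)$. Lemma B.3 gives the first bound below, and conditioning on $H_2,\dots,H_k$ in (B.4) gives the second:
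$$
P_s(\mathcal E)\le C(1+s_+)^{-N},\qquad \Pr(\mathcal B\mid s)\le C(s_+/s_1)^N .
$$
Use the first when $1+s_+\ge\sqrt{s_1}$ and the second otherwise. Their minimum is at most $C(1+|s|)^{-N/2}$. For $N>2k(a+1)$, Lemma B.2 and (B.1) then give
$$
\mathrm E^*\Big[1_{\mathcal E}\int_{\mathcal B}L_n\,d\Lambda_n\Big]\le C_0\int\min\{P_s(\mathcal E),\Pr(\mathcal B\mid s)\}\,d\nu_n\le C_\eta ,
$$
where $C_\eta$ depends on neither $n$ nor $t$.

For the denominator, let $\mathcal U=\{s_1\le S,\ s_+\le\delta\}$, so that $\Lambda_n(\mathcal U)\to S^a\delta^{a(k-1)}$. Let $\bar L_n$ be the $\Lambda_n$-average of $L_n$ over $\mathcal U$. Lemma B.2 and the triangle inequality for $\|\cdot\|_{(n)}$ give
$$
\limsup_n\mathrm E^*|\bar L_n-1|\le C_0\{S\epsilon(t)+k\delta\,\mathrm E\|H\|_\infty\}.
$$
When $\bar L_n\ge1/2$, the denominator is at least $\Lambda_n(\mathcal U)/2$. Therefore
$$
\limsup_n\mathrm E^*\Pi_n(\mathcal B)\le k\eta+2C_0\{S\epsilon(t)+k\delta\,\mathrm E\|H\|_\infty\}+\frac{2C_\eta}{S^a\delta^{a(k-1)}} .
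$$
Choose $\eta$ and $\delta$ small, then $S$ large, and finally $t$ small. Since $a>0$, the right side can be made less than $\epsilon$.

For the final statement, part 1 makes the rejection probability tend to zero, since $1-\alpha/2>1/2$. Part 2 and Markov's inequality make its lower limit at least $1-2\epsilon/\alpha$. ∎

### B.4 Proof of Theorem 4

The data have law $P_{s^*}$, where $s^*=(t_n,0,\dots,0)$. Fix $\delta\in(0,1)$, and let $\mathcal U=\{t_n-\delta\le s_1\le t_n,\ s_+\le\delta\}$. The density of $G$ is $1/\{t\log^2(e/t)\}$. For large $n$, the prior probability of $\mathcal U$ thus satisfies
$$
\Pi(\mathcal U)\ge c_\delta\,t_n^{-1}(\log n)^{-k-1}\ge c_\delta\,t_n^{-A_0},\qquad A_0=1+(k+1)/\beta .
$$
Coupling the $H_j$ shows that $\|P_s-P_{s^*}\|_1\le C\delta$ for $s\in\mathcal U$.

Let $\mathbb P$ be the joint prior law of the parameters and the data. Its data marginal dominates $\Pi(\mathcal U)$ times the average of $P_s$ over $\mathcal U$. Define $\mathcal B$ as above with $M=1$. For any event $\mathcal E'$ determined by the data,
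$$
\mathrm E_{s^*}\Pi_n(\mathcal B)\le P_{s^*}(\mathcal E'^c)+C\delta+\mathbb P(\mathcal B\cap\mathcal E')/\Pi(\mathcal U). \tag{B.7}
$$

Choose $N>2A_0$ and $\mathcal E'=\{|T_1|\ge t_n^{3/4}\}\cap\bigcap_{j=2}^k\mathcal E_j$. By (B.5), $T_j=\int eu_j+F_j$, where, given $\mu$, $F_j$ is a normalized sum of centered independent vectors. All scales are at most one. Rosenthal's inequality therefore bounds every moment of $F_j$ uniformly in $n$, under both $\mathbb P$ and $P_{s^*}$.

Under $P_{s^*}$ we have $T_1=t_n\int eH_1^*+O_P(1)$ and $T_j=O_P(1)$ for $2\le j\le k$. Hence $\limsup_nP_{s^*}(\mathcal E'^c)$ is arbitrarily small when the threshold $A$ defining the $\mathcal E_j$ is large.

On $\mathcal B\cap\mathcal E'$, either $|F_1|\ge t_n^{3/4}/2$ or $|\int eu_1|\ge t_n^{3/4}/2$. In the second case, (B.4) and the definition of $\mathcal B$ give $s_j\|H_j\|_\infty\ge ct_n^{3/4}$ for some $2\le j\le k$. This requires $\|H_j\|_\infty\ge ct_n^{1/4}$ or $s_j\ge t_n^{1/2}$.

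The events involving $F_1$ and $\|H_j\|_\infty$ have $\mathbb P$-probability smaller than every power of $1/t_n$. By Lemma B.3, $\mathbb P(\mathcal E_j,\ s_j\ge t_n^{1/2})\le Ct_n^{-N/2}$. The last term of (B.7) therefore tends to zero. Letting $\delta\downarrow0$ and $A\to\infty$ completes the proof. ∎

## References

Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. *Stochastic Process. Appl.* 21.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* 27.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.

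Hines, O., Diaz-Ordaz, K. and Vansteelandt, S. (2022). Variable importance measures for heterogeneous treatment effects. arXiv:2204.06030.

Linero, A. R. (2017). A review of tree-based Bayesian methods. *Commun. Stat. Appl. Methods* 24.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. Ser. B* 80.

Morzywołek, P., Gilbert, P. B. and Luedtke, A. (2025). Inference on variable importance for treatment effect heterogeneity: Shapley values and beyond. arXiv:2510.18843.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.

Shin, H., Linero, A., Audirac, M., Irene, K., Braun, D. and Antonelli, J. (2024). Treatment effect heterogeneity and importance measures for multivariate continuous treatments. arXiv:2404.09126.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

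Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Ann. Math. Statist.* 30.

Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics* 8.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.* 118.

Womack, A. and Yang, Z. (2019). Heavy tailed horseshoe priors. arXiv preprint.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
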